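# A short proof of strongly polynomial linear programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a shorter proof of OpenAI's theorem that linear programming has a deterministic strongly polynomial algorithm. On arbitrary real data, the algorithm returns a strictly complementary optimal pair, a feasible point with an improving ray, or a sparse Farkas certificate. The number of exact arithmetic steps is polynomial in the dimensions, and on rational data all numbers have bit length polynomial in the input length. We follow the original plan with two main changes. One shortest-path argument replaces the calibration theorem and the projection and extension lemmas behind it. A recursion that returns signs, analyzed one coordinate at a time, replaces the extremal price search. Only classical results are used without proof. The running time is not improved.

## 1 Introduction

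Why can a linear program be solved in a number of steps that ignores the size of its coefficients? Khachiyan's algorithm [11] is polynomial in the bit length of a rational input. The search for a bound in the dimensions alone goes back to Megiddo [15] and became Smale's ninth problem [17]. OpenAI [16] obtained such a bound in November 2026. That proof rests on three theorems, concerning extremal prices, calibration and online compression. We do without the second and prove simpler substitutes for the other two.

The input consists of $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The model is that of [2, 16]. An exact field operation, comparison or copy on scalars costs one step, and work on indices and bit strings is charged by the bit. An algorithm is *strongly polynomial* if its number of steps is polynomial in the dimensions and, on rational input, all its numbers have bit length polynomial in the input length.

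**Theorem 1** (OpenAI [16]). *There is a deterministic strongly polynomial algorithm that, given any real $A,b,c$, certifies one of three outcomes for $\max\{c^\top x: Ax\le b\}$.*

1. Finite optimum. *It returns $x,y$ such that, with $s=b-Ax$,*
$$s\ge0,\qquad y\ge0,\qquad A^\top y=c,\qquad s^\top y=0,\qquad s+y>0.$$
2. Unbounded objective. *It returns $x,r$ with $Ax\le b$, $Ar\le0$ and $c^\top r>0$.*
3. Infeasibility. *It returns $y\ge0$ with $A^\top y=0$, $b^\top y<0$ and at most $1+\operatorname{rank}A$ nonzero entries.*

**How the proof works.** The task is to find the supports of two complementary nonnegative vectors, one in a subspace and one in its orthogonal complement. At any scaling of the coordinates, a low-precision test tells us how to rescale so that their largest entry shrinks slightly. A learning procedure recovers both supports from such steps. Its cost is only logarithmic in the range of the logarithms of the entries. To bound that range, we replace the logarithm of each determinant we meet by a short integer.

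### 1.1 What is simplified

**No calibration.** In [16, §§4–5], the substitute logarithms are extended to all minors, including those never requested. Each query is then lifted to a true scaling that serves all circuits. Both steps use a projection lemma for general linear systems. We move one pair of witnesses in the opposite direction, from the true data to the substitutes. The pair has to fit only the equations that the algorithm has used. This requirement is a system of difference constraints, so it suffices to exclude negative cycles (Lemma 3.3). Integer logarithms to a base near one are accurate enough, which also removes all series evaluations.

**A local analysis of the recursion.** In [16, §6], an expert guesses up to five demands and may name a level of the recursion. The proof assigns thresholds to the whole tree, selects pivots from a quantile band, and reserves weight for every future level. Our experts guess two numbers and name no level. A call labels one reference vector, and an induction shows that a wrong label at an admissible coordinate yields a profit (Lemma 5.3). That coordinate serves as its own pivot. Gains are finite differences, so there are no rules for ties and no analysis of optimal vertices.

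### 1.2 Earlier work and sources

**The original proof.** The following ideas come from [16]: reciprocal prices, the market of experts, investment in recursive calls, the logarithmic bonus, and the median of a reweighted history. So does the recovery of certificates in Section 3.4. Section 4 is a shortened form of [16, §5], with the same counting argument and the same use of Frank–Tardos scales [7]. We prove everything that we take. Earlier sources for these methods include balanced points [3], boosting [8], recursive amplification of labels [18] and rescaling algorithms [4].

**Later refinements.** Fearnley [6] explains the price search in the setting of contractions. Comin [5] lowers its exponent and reports further bounds of Hajiaghayi and Mittal. Comin uses approximate market prices and tests one recursive return at several thresholds. The averaging over the set $X$ in Lemma 5.3 is a form of the latter idea.

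Li, Tang and Fang [14] keep calibration and, with a more elaborate algorithm, solve linear programs in $O(nm^2+m^{50})$ steps. Several devices used below also appear in their work. These include bases of nearly maximum volume, low-precision tests based on near-orthogonality, experts with two slots, and slack earned at the leaves. Pivoting until a tableau is bounded goes back at least to Knuth [12]. To our knowledge, Lemma 3.3 and the two-call recursion of Section 5 are new.

## 2 Finding the sides from unit steps

### 2.1 Sides and prices

Let $G$ be a real matrix of full row rank with $N\ge1$ columns, and let $C=\ker G$. By Tucker's theorem [19], there are nonnegative vectors
$$u\in C,\qquad v\in C^\perp,\qquad u+v>0.$$
We call them the *witnesses*. They are orthogonal, so their supports partition the coordinates. The *side* of coordinate $i$ is $h_i=+1$ if $u_i>0$, and $h_i=-1$ otherwise. By orthogonality, $h_i=+1$ exactly when some nonnegative vector of $C$ is positive at $i$.

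Put
$$P=100N^2,\qquad \beta=1+1/P,\qquad M=NP^2,$$
and note that $2\le\beta^P<3$. A vector of *prices* $p$ scales coordinate $i$ of $C$ by $\beta^{-p_i}$ and that of $C^\perp$ by $\beta^{p_i}$. For a vector $a$, define the *surpluses* and their maximum by
$$d_i(p)=a_i-h_ip_i,\qquad D(p)=\max_i d_i(p).\tag{2.1}$$
If $a_i=\log_\beta(u_i+v_i)$, then $d_i(p)$ is the logarithm of a scaled witness entry. A sign vector $z$ that agrees with $h$ wherever the surplus is nearly maximal satisfies $D(p+z)\le D(p)-1$. Such steps suffice to determine all of $h$.

**Theorem 2** (Descent). *Given integers $N,R\ge1$, a deterministic algorithm queries vectors $p\in\mathbb Z^N$, receives an answer $z\in\{\pm1\}^N$ to each, and outputs a sign vector. Whatever the answers, its bit time is polynomial in $N$ and $\log(R+1)$.*

*Suppose that $h\in\{\pm1\}^N$ and $a\in\{0,\dots,R\}^N$ satisfy $D(p+z)\le D(p)-1$ for every query and its answer, with $D$ as in (2.1). Then the output is $h$.*

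The vector $a$ may be chosen after the run has ended. We will use this freedom.

### 2.2 Short logarithms

The true logarithms of $u+v$ have no bound in terms of $N$. We therefore answer queries from substitute data. A *basis* is a set $B$ of columns for which $G_B$ is square and invertible. Write
$$\ell(B)=\log_\beta|\det G_B|,$$
where an empty determinant equals one.

**Theorem 3** (Compression). *There is a deterministic procedure that, given $G$ and a sequence of requested bases, responds to each request $B$ with an integer $f(B)\in[-F,F]$ or with a restart. The bound $F$ is computed from $N$ in time polynomial in $N$. Each response takes strongly polynomial time, and there are fewer than $10N^3$ restarts.*

*The restarts divide the requests into phases. Within a phase, equal requests get equal answers. If $B_1,\dots,B_k$ were answered in one phase, with repetitions allowed and $k\le M$, then for all signs $\sigma_i$ and real $\gamma\in[-M,M]$,*
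$$\sum_{i=1}^k\sigma_i\ell(B_i)\le\gamma\quad\Longrightarrow\quad\sum_{i=1}^k\sigma_if(B_i)\le\gamma+k.\tag{2.2}$$

Section 3 derives Theorem 1 from these two theorems. Sections 4 and 5 prove them.

### 2.3 Classical tools

Besides Tucker's theorem, we use the following results.

- A feasible linear program with no improving ray has a strictly complementary optimal pair [9].
- Feasibility of rational linear inequalities is decidable in polynomial bit time [11].
- Suppose that a convex function on $\mathbb R^N$ is 1-Lipschitz in the max norm and is given by an evaluation oracle. It can be minimized over $[-\Lambda,\Lambda]^N$, for an integer $\Lambda\ge1$, to within $\epsilon$ in oracle time polynomial in $N$, $\log\Lambda$ and $\log(1/\epsilon)$ [10, Theorem 4.3.13].
- Given $\omega\in\mathbb Q^k$ and rational $0<\epsilon<1$, one can find in polynomial bit time an integer $q$ and $z\in\mathbb Z^k$ with $\|q\omega-z\|_\infty\le\epsilon$ and $1\le q\le2^{k(k+1)/4}\epsilon^{-k}$ [13, Proposition 1.39].
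- A determinant can be computed with polynomially many ring operations [1]. The intermediate values are integer polynomials in the entries, of polynomial degree and coefficient length.

## 3 Linear programming by descent

To compute the sides, run the algorithm of Theorem 2 with
$$R=N(2F+P^2+2),$$
answering its queries as described below. Whenever compression restarts, begin the run again. One of the first $10N^3$ runs finishes within a single phase. We will show that it outputs $h$.

### 3.1 A basis for the prices

For a basis $B$, define the tableau $T_{kj}=-(G_B^{-1}G_j)_k$ for $k\in B$ and $j\notin B$. The witnesses satisfy
$$u_k-\sum_{j\notin B}T_{kj}u_j=0\quad(k\in B),\qquad v_j+\sum_{k\in B}T_{kj}v_k=0\quad(j\notin B).\tag{3.1}$$
If $T_{kj}\ne0$, then $B-k+j$ is a basis, called a *neighbor* of $B$. Cramer's rule gives $|T_{kj}|=\beta^{\ell(B-k+j)-\ell(B)}$.

Given a query $p$, put
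$$V(B)=f(B)+\sum_{i\in B}p_i.$$
Start at any basis. Request the current basis and all its neighbors. If some neighbor increases $V$ by more than $P$, move to one with the largest increase and repeat. Otherwise stop.

**Lemma 3.1.** *The number of moves is at most $1+3N^2\ln(2F+\|p\|_1)$.*

*Proof.* Suppose that the move from $B$ increases $V$ by $\Delta>P$, and let $B'$ be a later basis. Put $s=|B'\setminus B|$. Up to sign, $\det G_{B'}/\det G_B$ is the minor of the tableau of $B$ on rows $B\setminus B'$ and columns $B'\setminus B$. Its largest term gives a bijection $k\mapsto j(k)$ between these sets with
$$\ell(B')-\ell(B)\le\sum_k\bigl(\ell(B-k+j(k))-\ell(B)\bigr)+PN^2,$$
since $\log_\beta s!\le PN^2$. Apply (2.2) to these $2s+2$ terms, and add $\sum_k(p_{j(k)}-p_k)$ to both sides. This gives
$$V(B')-V(B)\le s\Delta+2PN^2\le3N^2\Delta.$$
Take for $B'$ the last basis reached so far. Every move multiplies the gap to $V(B')$ by at most $1-1/(3N^2)$. The gap is initially at most $2F+\|p\|_1$, and is at least one before the last move. □

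### 3.2 Answering a query

Let $B$ be the final basis. Define
$$\widehat S_{kj}=\operatorname{sgn}(T_{kj})\,\beta^{V(B-k+j)-V(B)},$$
with $\widehat S_{kj}=0$ if $T_{kj}=0$. The stopping rule gives $|\widehat S_{kj}|<3$. Obtain $S$ by setting to zero the entries whose exponent is below $-P^2$. This changes each entry by at most $2^{-P}\le1/P$. The entries of $S$ are rationals of bit length polynomial in $N$.

Call $\hat u\in[0,1]^N$ *nearly primal* if it satisfies the first family of inequalities below. Call $\hat v\in[0,1]^N$ *nearly dual* if it satisfies the second.
$$\Bigl|\hat u_k-\sum_{j\notin B}S_{kj}\hat u_j\Bigr|\le\frac1{5N}\quad(k\in B),\qquad\Bigl|\hat v_j+\sum_{k\in B}S_{kj}\hat v_k\Bigr|\le\frac1{5N}\quad(j\notin B).\tag{3.2}$$
Answer $z_i=+1$ if some nearly primal vector has $\hat u_i\ge1/2$, and $z_i=-1$ otherwise. Khachiyan's algorithm decides this in time polynomial in $N$.

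**Lemma 3.2.** *If some nearly dual vector has $\hat v_i\ge1/2$, then $z_i=-1$.*

*Proof.* For every nearly primal $\hat u$,
$$\hat u_i\hat v_i\le\hat u^\top\hat v=\sum_{k\in B}\hat v_k\Bigl(\hat u_k-\sum_jS_{kj}\hat u_j\Bigr)+\sum_{j\notin B}\hat u_j\Bigl(\hat v_j+\sum_kS_{kj}\hat v_k\Bigr)\le\frac15.$$
Hence $\hat u_i\le2/5$. □

### 3.3 Witnesses for the substitute data

We now choose one vector $a$ for the entire completed run. It is used only in the proof.

**Lemma 3.3.** *There is $a\in\{0,\dots,R\}^N$ with the following property at every query $p$ of the completed run. Give coordinate $i$ the value $\beta^{d_i(p)-D(p)}$, placed in $\hat u$ if $h_i=+1$ and in $\hat v$ if $h_i=-1$. Set the other entries to zero. Then $\hat u$ is nearly primal and $\hat v$ is nearly dual.*

*Proof.* Put $\alpha_i=\log_\beta(u_i+v_i)$. Consider the equations (3.1) for the final basis $B$ of each query. Multiply each by $|\det G_B|$ and drop its zero terms. It takes the form
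$$\sum_{i\in I}\sigma_i\beta^{\tau_i}=0,\qquad\tau_i=\ell(B_i)+\alpha_i,\tag{3.3}$$
where the $\sigma_i$ are signs and each $B_i$ is $B$ or a neighbor of $B$. Define $\tau_i'=f(B_i)+a_i$. For every such equation, all $i,j\in I$ and all integers $|\nu|\le P^2$, we require
$$\tau_i-\tau_j\le\nu\quad\Longrightarrow\quad\tau'_i-\tau'_j\le\nu+2.\tag{3.4}$$

Each true premise imposes the difference constraint
$$a_i-a_j\le f(B_j)-f(B_i)+\nu+2.$$
Take a cycle of $s\le N$ constraints, possibly from different equations, and add their premises. The $\alpha_i$ cancel, leaving $\sum(\ell(B_i)-\ell(B_j))\le\sum\nu$, where $|\sum\nu|\le M$. By (2.2),
$$\sum\bigl(f(B_i)-f(B_j)\bigr)\le\sum\nu+2s.$$
Thus the constraint graph has no negative cycle. Shortest-path distances from an added source, joined to all vertices at length zero, solve the system. They are integers in $[-R,0]$. Add $R$ to obtain $a$.

Fix an equation with $I$ nonempty, and let $j$ maximize $\tau_j$. If $\tau_i-\tau_j\ge-P^2$, then (3.4), applied in both orders, puts $\tau_i'-\tau_j'$ within $3$ of $\tau_i-\tau_j$. Otherwise both differences are at most $2-P^2$. In either case
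$$\bigl|\beta^{\tau'_i-\tau'_j}-\beta^{\tau_i-\tau_j}\bigr|\le\max\{\beta^3-1,\ \beta^{2-P^2}\}\le4/P.$$
Comparison with (3.3) yields
$$\Bigl|\sum_{i\in I}\sigma_i\beta^{\tau'_i}\Bigr|\le\frac{4N}P\max_{i\in I}\beta^{\tau'_i}.\tag{3.5}$$

For the primal equation at $k$, multiply (3.5) by $\beta^{-f(B)-p_k-D(p)}$. The sum becomes $\hat u_k-\sum_j\widehat S_{kj}\hat u_j$. For the dual equation at $j$, multiply by $\beta^{-f(B)+p_j-D(p)}$ to get $\hat v_j+\sum_k\widehat S_{kj}\hat v_k$. Every term now has magnitude at most $3$, so these sums have magnitude at most $12N/P$. They are zero if $I$ is empty. Replacing $\widehat S$ by $S$ adds at most $N/P$. Since $13N/P\le1/(5N)$, this proves (3.2). □

Suppose that $d_i(p)\ge D(p)-2$. The value at coordinate $i$ in Lemma 3.3 is then at least $\beta^{-2}>1/2$. The labeling rule and Lemma 3.2 give $z_i=h_i$, so the step from $p$ to $p+z$ lowers this surplus by one. Every other surplus stays below $D(p)-1$. Therefore $D(p+z)\le D(p)-1$ at every query, and Theorem 2 returns $h$. We have computed all sides in strongly polynomial time.

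### 3.4 From sides to certificates

**Recovering a vector.** Suppose that coordinate $i$ has side $+1$ for a subspace $W$. Visit the coordinates $j\ne i$ in turn, adding the equation $u_j=0$ whenever $i$ keeps side $+1$ in the smaller space. Let $W'$ be the result and $I$ the set of coordinates not set to zero. Every nonnegative vector of $W'$ that is positive at $i$ has support exactly $I$.

If $\dim W'\ge2$, some vector of $W'$ vanishes at $i$ and has a negative entry. Moving a nonnegative vector in that direction until an entry vanishes would contradict the last statement. So $W'$ is a line, and linear algebra gives its nonnegative generator. Since $\dim W'\ge|I|-\operatorname{codim}W$, the support has size at most $1+\operatorname{codim}W$. If $i$ has side $-1$, do the same in $W^\perp$.

*Proof of Theorem 1.* Recover a vector positive at the last coordinate in one of the spaces
$$W=\{(\xi b-Ax,\ \xi):x\in\mathbb R^n,\ \xi\in\mathbb R\},\qquad W^\perp=\{(y,\ -b^\top y):A^\top y=0\}.$$
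In $W^\perp$, which has codimension $1+\operatorname{rank}A$, this gives the third outcome with its support bound. In $W$, normalize $\xi$ to one and solve for a feasible $x$.

In the feasible case, apply the same method to $Ar\le0$, $-c^\top r\le-1$. A solution gives the second outcome.

If there is none, a strictly complementary optimal pair exists. Hence the space
$$\{(s,y,\xi):\ s=\xi b-Ax,\ A^\top y=\xi c,\ b^\top y=c^\top x\text{ for some }x\}$$
contains a nonnegative vector with $\xi>0$ and $s+y>0$. Recover a vector for each coordinate of side $+1$ and add them. The sum has the same two properties. Normalize $\xi$ to one and solve $Ax=b-s$. Any solution has $c^\top x=y^\top Ax=b^\top y-s^\top y$. This applies in particular to the $x$ in the definition of the space, so $s^\top y=0$. We obtain the first outcome. The bit lengths are checked next. □

### 3.5 Bit lengths

Compute each subspace above afresh from the input and its list of zero coordinates. Select independent rows and columns by Gram determinants, and use Cramer's rule with denominators cleared. Only a bounded number of determinant computations are then nested. All these scalars are therefore integer polynomials in the input, of polynomial degree and coefficient length. Theorem 3 bounds the numbers used in compression. The rest of the work is on bit strings of length polynomial in the dimensions.

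Scalar division is needed only to form the output. If the input is given as numerator–denominator pairs, we may clear denominators once and compute with integers of polynomial length, never reducing a fraction.

As in [16], the arithmetic result holds over every ordered field. For fixed $m,n$, correctness is a universal sentence about a finite computation tree, and Tarski's transfer principle carries it to a real closure.

## 4 Compressing the requested logarithms

The procedure of Theorem 3 keeps a set $J$ of bases, initially empty. It extracts scales from their logarithms and tries to expand each request in those scales. A request that cannot be expanded joins $J$. Set
$$K=10N^3,\qquad\epsilon=\frac1{8MK},\qquad\Gamma=(4/\epsilon)^{K^2},\qquad Q=\Gamma^K,\qquad F=Q^{2K+2}.$$
In particular, $\Gamma\ge\max\{K,\,8MP\}$.

### 4.1 Separated sets are small

Call $J$ *separated* if $|\sum_{B\in J}\sigma_B\ell(B)|>P$ for every nonzero $\sigma\in\{-1,0,1\}^J$.

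**Lemma 4.1.** *A separated set has fewer than $K$ elements.*

*Proof.* Otherwise take a separated set of size $K$, and form the $2^K$ subset products of its determinants. Any two differ in magnitude by a factor greater than $\beta^P\ge2$. Each magnitude thus exceeds the sum of all smaller ones, so the $2^{2^K}$ subset sums of these products are distinct.

Each sum is the value of an integer polynomial in the at most $N^2$ entries of $G$. Its degree is at most $NK$ and its coefficients have magnitude at most $2^K(N!)^K$. There are at most $(NK+1)^{N^2}\le2^{4N^3}$ monomials. A coefficient is described by $K+KN^2+2\le2^{5N}$ bits. Counting polynomials gives $2^K\le2^{4N^3+5N}$, which is false. □

### 4.2 Scales and digits

**The scales.** At the start of a phase, let $w=(\ell(B))_{B\in J}$. While $X=\|w\|_\infty>\Gamma^2$, approximate $w/X$ to within $\epsilon/(2\Gamma)$ by bisection. Simultaneous approximation with tolerance $\epsilon/2$ then gives an integer $q\in[1,\Gamma]$ and an integer vector $z$ with
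$$\|qw/X-z\|_\infty\le\epsilon.$$
Record the scale $\lambda=X/q$ and replace $w$ by $w-\lambda z$.

Since $\epsilon<1$, we have $\|z\|_\infty\le q$. Zero coordinates of $w$ stay zero, and coordinates of magnitude $X$ become zero. The loop therefore ends after $t<K$ steps. Writing $z^j$ and $w^j$ for the integer vector and remainder at step $j$, we have
$$\lambda_j>\Gamma,\qquad\|z^j\|_\infty\le\Gamma,\qquad\|w^j\|_\infty\le\epsilon\lambda_j,\qquad\|w^t\|_\infty\le\Gamma^2.\tag{4.1}$$
If $J$ is empty, then $t=0$. Put $\lambda_{t+1}=1$.

**The digits.** On request $B$, start with $x_0=\ell(B)$ and set
$$b_j=\lfloor x_{j-1}/\lambda_j+1/2\rfloor,\qquad x_j=x_{j-1}-b_j\lambda_j\qquad(1\le j\le t+1).$$
The expansion *succeeds* if $|b_j|\le Q$ for all $j$, and $|x_j|\le\lambda_j/(4M)$ for $j\le t$. In that case return
$$f(B)=\sum_{j=1}^{t+1}b_jQ^{2(t+1-j)}\in[-F,F].$$
At the first violated condition, add $B$ to $J$ and restart.

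**The number of restarts.** Suppose that $\ell(B)=\sigma^\top w^0+e$, where $w^0$ is the initial vector, $\sigma\in\{-1,0,1\}^J$ and $|e|\le P$. By (4.1),
$$|\sigma^\top w^j+e|\le K\epsilon\lambda_j+P\le\lambda_j/(4M)\qquad(1\le j\le t).$$
Induction gives $b_j=\sigma^\top z^j$ and $x_j=\sigma^\top w^j+e$ for $j\le t$. These digits have magnitude at most $K\Gamma$, and the last has magnitude at most $K\Gamma^2+P+1\le Q$. So the expansion succeeds.

It follows that a failed request lies outside $J$, and that adding it keeps $J$ separated. Lemma 4.1 bounds the number of restarts.

**Preserving inequalities.** Consider a signed sum as in (2.2), and let $n_j$ be the corresponding signed sum of $j$th digits. If $n_1=\dots=n_t=0$, then $\sum\sigma_if(B_i)=n_{t+1}$ lies within $k/2$ of $\sum\sigma_i\ell(B_i)$, and (2.2) follows.

Otherwise let $j\le t$ be the first index with $n_j\ne0$. Then $\sum\sigma_i\ell(B_i)$ lies within $\lambda_j/4$ of $n_j\lambda_j$. Since $3\lambda_j/4>M$, the premise of (2.2) forces $n_j\le-1$. All the combined digits have magnitude at most $MQ$, so
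$$\sum\sigma_if(B_i)\le-Q^{2(t-j)}(Q^2-2MQ)\le-M\le\gamma.$$

### 4.3 The cost of a comparison

Each scale and each coordinate of a remainder is a rational linear form in $(\ell(B))_{B\in J}$. One step at most doubles the coefficient bound and multiplies the common denominator by $q$. Both therefore stay at most $Q$.

Find each digit by doubling and then bisection, stopping if it lies outside $[-Q,Q]$. Every test in Section 4.2 now asks for the sign of a form $c_0+\sum c_B\ell(B)$, with at most $K$ bases and integer coefficients of magnitude $Q^{O(1)}$. To decide it, compare
$$\beta^{c_0}\prod_B|\det G_B|^{c_B}$$
with one, clearing denominators and using repeated squaring. Since $\log Q$ is polynomial in $N$, so is the number of steps per request.

It remains to bound bit lengths for rational $G$. Let $L\ge N$ bound its encoding length. Determinant bounds give $|\ell(B)|\le\operatorname{poly}(L)$. In the first phase the only task is to round $\ell(B)$, and doubling uses only exponents of size $O(|\ell(B)|+1)$. If this phase ends in a restart, then some $|\ell(B)|\ge Q$. In that case $Q\le\operatorname{poly}(L)$, so all later exponents are polynomial in $L$ too. This proves Theorem 3. □

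## 5 Learning signs from unit steps

We prove Theorem 2 with a recursive procedure that labels the coordinates of a reference vector. Experts bet on the labels, and their total wealth never increases. We show that a wrong final label would earn some expert more than that total.

### 5.1 Experts and proposals

A *slot* is a signed coordinate $s=(i,\sigma)$, and we write $y_s=\sigma y_i$. An *expert* $e$ consists of three slots $s,s',s''$ and two integers $b,b'\in[-R,R]$. The set $E$ of experts has size $(2N)^3(2R+1)^2$. Relative to a *reference* $x\in\mathbb R^N$, the utility of $e$ at $y$ is
$$U_e(y)=\max\{\,b-y_s+x_{s''},\ \ b'-y_{s'}+x_{s''},\ \ 0\,\}.\tag{5.1}$$
Its *gain* from a sign vector $z$ is
$$g_e=U_e(y)-U_e(y+z)\in[-1,1].$$

Put $\eta=1/2000$. Given positive wealths $w_e$, let
$$\Phi(y)=\sum_ew_eU_e(y)\Big/\sum_ew_e.$$
Call $y$ *balanced* if $\Phi(y)\le\inf\Phi+\eta$. At a balanced point, every $z$ satisfies
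$$\sum_ew_eg_e\le\eta\sum_ew_e.\tag{5.2}$$
Section 5.5 shows how to compute such points.

### 5.2 The recursion

Let $H$ be the least positive odd integer with $(9/8)^H>N^2$. The procedure $\operatorname{Label}(Y,x,w)$ takes a list $Y$ of earlier proposals, a reference $x$ and wealths $w$. It returns a sign vector and a positive *return* $\rho_e$ for each expert.

**Leaves.** If $|Y|=H$, let $p$ be the coordinatewise median of $Y$, rounded down to integers. Then, $2H+2$ times, query $p$ and add the answer to $p$. Return $\operatorname{sgn}(p-x)$, with $\operatorname{sgn}0=+1$, and $\rho_e=1$.

**Internal calls.** If $|Y|<H$, perform $r$ rounds, where $r=10^7\lceil\log_2|E|\rceil+1$ if $Y$ is empty and $r=10^7+1$ otherwise. A round has three steps.

1. Choose a point $y$ balanced for $x$ and the current $w$. Let $Y'$ be $Y$ followed by $y$.
2. Make two calls, one with the new reference and one with the old:
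$$(z',\rho')=\operatorname{Label}(Y',y,w),\qquad(z'',\rho'')=\operatorname{Label}(Y',x,w).$$
3. With $g_e$ the gain at $y$ from $z'$, multiply $w_e$ by
$$\phi_e=1-3\eta^2+\eta g_e+\eta^2(\rho'_e+\rho''_e).$$

Return the coordinatewise majority of the $r$ vectors $z''$. The return $\rho_e$ is the product of the $r$ factors $\phi_e$.

The algorithm outputs the signs from $\operatorname{Label}(\varnothing,0,\mathbf 1)$. Every call, with its initial wealths, satisfies
$$\sum_ew_e\rho_e\le\sum_ew_e.\tag{5.3}$$
This is clear at a leaf. At an internal call, (5.2) and the same bound for the two children show that no round increases total wealth.

### 5.3 Admissible coordinates

Fix the entire run and a pair $(h,a)$ as in Theorem 2. Consider a call with reference $x$ and $|Y|=l$. Let $k$ be a coordinate and $\mu$ a probability distribution on the coordinates. The pair $(\mu,k)$ is *admissible* for the call if, for every $i$,
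$$\mu_i\ge\frac1N\Bigl(\frac34\Bigr)^l2^{n_i},\qquad n_i=\#\{y\in Y:d_i(y)>d_k(x)+2l\}.\tag{5.4}$$
Entries of $Y$ are counted with multiplicity. We call $d_k(x)+2l$ the *cutoff*.

**Lemma 5.1.** *If $(\mu,k)$ is admissible for a leaf, the leaf returns $h_k$ at coordinate $k$.*

*Proof.* If $n_i\ge H/2$, then (5.4) gives $\mu_i\ge(9/8)^{H/2}/N>1$. So at each coordinate, a majority of the proposals have surplus at most $d_k(x)+2H$. The same bound holds at their median. Rounding adds at most one, and the queries lower $D$ by at least $2H+2$. The final $p$ has $d_k(p)\le D(p)<d_k(x)$, which means $h_k(p_k-x_k)>0$. □

Now let $(\mu,k)$ be admissible for an internal call, and put $t=d_k(x)$. Consider one round, with proposal $y$. Let $q$ be the largest number with $\mu\{i:d_i(y)\ge q\}\ge1/3$. Call the round *heavy* if $q>t+1$, and *light* otherwise. Define
$$\theta=\max\{q,t+1\},\qquad X=\{j:d_j(y)\ge\theta-2,\ z'_j\ne h_j\}.$$
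Thus $X$ records the first child's mistakes at coordinates of high surplus.

Form $\mu'$ by doubling $\mu$ on $\{i:d_i(y)>q\}$ and normalizing. That set has mass at most $1/3$, so the normalizing constant lies in $[1,4/3]$. Hence $\mu'\le2\mu$. Moreover, $\mu'$ satisfies (5.4) for $Y'$ at any cutoff that is at least $\max\{q,t+2l\}$. This has two consequences.

- **(A)** For each $j\in X$, the pair $(\mu',j)$ is admissible for the first child. Its cutoff is $d_j(y)+2l+2\ge\theta+2l$.
- **(B)** In a light round, $(\mu',k)$ is admissible for the second child. Its cutoff is $t+2l+2$.

Let $e(i,j,k)$ be the expert with slots $(i,h_i),(j,h_j),(k,h_k)$ and guesses $b=a_i-a_k$, $b'=a_j-a_k$. Its utility is
$$U_{e(i,j,k)}(y)=\max\{d_i(y),d_j(y),t\}-t.$$

**Lemma 5.2.** *In each round,*
$$\sum_{i,j}\mu_i\mu_j\,g_{e(i,j,k)}\ge\tfrac19\mathbf 1[\text{heavy}]-4\mu(X).$$

*Proof.* If $i\notin X$, then $z'_i=h_i$ or $d_i(y)<\theta-2$. In both cases $d_i(y+z')\le\max\{d_i(y),\theta\}-1$. Also $t\le\theta-1$. Writing $W=\max\{d_i(y),d_j(y),t\}$, we obtain
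$$g_{e(i,j,k)}\ge W-\max\{W,\theta\}+1\qquad(i,j\notin X).$$
In a light round this is nonnegative, since $\theta=t+1\le W+1$. In a heavy round it equals one whenever $W\ge q$, an event of probability at least $1-(2/3)^2=5/9$. Using the bound $-1$ outside that event gives a mean of at least $1/9$. Finally, pairs meeting $X$ have probability at most $2\mu(X)$, and each falls short of these bounds by at most two. □

### 5.4 A wrong label yields a profit

Put $\kappa=1/50$, and let $\delta_k$ be the unit mass at $k$. Associate with $(\mu,k)$ the measure
$$\pi(\mu,k)=\mu\otimes\mu\otimes(\delta_k+\kappa\mu)$$
on triples of coordinates, identified with their experts $e(\cdot,\cdot,\cdot)$. Its mass is less than two. The term $\delta_k$ collects the gain in Lemma 5.2. The term $\kappa\mu$ collects compensation for the mistakes in $X$. Write $\langle\pi,\cdot\rangle$ for summation against $\pi$, and define the *bonus* of a call by
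$$L_e=\ln(1+\eta^2\rho_e)\ge0.$$

**Lemma 5.3.** *Suppose that $(\mu,k)$ is admissible for a call that returns the wrong sign at $k$. Then the call is internal. If it has $r$ rounds and $\pi=\pi(\mu,k)$, then*
$$\langle\pi,\ln\rho\rangle\ge r/10^5\qquad\text{and}\qquad\langle\pi,L\rangle\ge1.$$

*Proof.* Lemma 5.1 excludes leaves. We proceed by induction upward.

Fix a round, and let $L',L''$ be the bonuses of its children. Since $0<1-3\eta^2+\eta g_e\le2$,
$$\phi_e\ge(1-3\eta^2+\eta g_e)\cdot\frac{(1+\eta^2\rho'_e)+(1+\eta^2\rho''_e)}2.$$
Use the arithmetic–geometric mean inequality and $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. This gives
$$\ln\phi_e\ge\eta g_e-5\eta^2+\tfrac12L'_e+\tfrac12L''_e.$$
Sum against $\pi$. Lemma 5.2 bounds the gains on the part $\delta_k$, and the gains on the other part total at least $-\kappa$. As $\kappa+10\eta=1/40$,
$$\langle\pi,\ln\phi\rangle\ge\frac\eta9\mathbf 1[\text{heavy}]-\frac\eta{40}+\Bigl(\tfrac12\langle\pi,L'\rangle-4\eta\mu(X)\Bigr)+\tfrac12\langle\pi,L''\rangle.\tag{5.5}$$

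*The first child pays for its mistakes.* By (A) and induction, $\langle\pi(\mu',j),L'\rangle\ge1$ for every $j\in X$. Since $\mu'\le2\mu$,
$$\sum_{j\in X}\mu_j\,\pi(\mu',j)\le4(1+2\kappa)\,\mu\otimes\mu\otimes\mu\le250\,\pi.$$
Bonuses are nonnegative, so $\langle\pi,L'\rangle\ge\mu(X)/250=8\eta\mu(X)$. The expression in parentheses in (5.5) is therefore nonnegative.

*A mistake of the second child gives a profit.* Suppose that $z''_k\ne h_k$. In a heavy round, the first term of (5.5) contributes $\eta/9$. In a light round, (B) and induction give $\langle\pi(\mu',k),L''\rangle\ge1$. Since $\pi(\mu',k)\le8\pi$, the last term contributes at least $1/16>\eta/9$. Thus every round satisfies
$$\langle\pi,\ln\phi\rangle\ge\frac\eta9\mathbf 1[z''_k\ne h_k]-\frac\eta{40}.$$

The majority is wrong at $k$, so summing over rounds gives
$$\langle\pi,\ln\rho\rangle\ge r\eta\Bigl(\frac1{18}-\frac1{40}\Bigr)\ge\frac r{10^5}.$$
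Finally, $L_e\ge\ln\rho_e-16$ and $r>10^7$, so $\langle\pi,L\rangle\ge100-32\ge1$. □

At the root, the uniform distribution is admissible with every $k$. By (5.3), each root return is at most $|E|$. Hence $\langle\pi,\ln\rho\rangle\le2\ln|E|<r/10^5$. Lemma 5.3 shows that the root returns $h$.

### 5.5 Computing the proposals

The depth is $O(1+\log N)$, the root has $O(\log|E|)$ rounds, and every other internal call has a constant number. So the total number of rounds is polynomial in $N$ and $\log(R+1)$. It remains to implement a round without listing $E$.

**Minimization.** Let $\Lambda=R+\lceil\|x\|_\infty\rceil$. Clipping $y$ to $[-\Lambda,\Lambda]^N$ increases no utility, because any term of (5.1) that increases remains nonpositive. Thus $\Phi$ attains its infimum in this box. It is convex and 1-Lipschitz in the max norm. Given a way to evaluate it, minimize it over the box to within $\eta/2$ and round to the nearest point of $\eta\mathbb Z^N$. The result is balanced.

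All proposals then lie in $\eta\mathbb Z^N$ and have max norm at most $HR$. All gains lie in $\eta\mathbb Z\cap[-1,1]$. Each wealth or return is a formula in one expert's gains, in which each completed round occurs at most once. These numbers therefore have polynomial bit length.

**Evaluation.** Fix the three slots of an expert. Up to signs and additive constants, the differences between the terms of (5.1) are the integers $b$, $b'$ and $b-b'$. A term at least two below the maximum at $y$ cannot overtake the maximizing term at $y+z$. Hence the gain depends only on these differences truncated to $[-2,2]$.

Each round thus adds a bounded number of cut points to the ranges of $b$, $b'$ and $b-b'$. After $T\ge1$ rounds we have $O(T^3)$ cells
$$\{(b,b')\in\mathbb Z^2:\ b\in I_1,\ b'\in I_2,\ b-b'\in I_3\},$$
where the $I_j$ are intervals. All past gains are constant on each cell. Store wealths and returns by cell, copying them when a cell is divided.

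To evaluate $\Phi$ at a rational point, refine the cells temporarily so that one term of (5.1) is maximal throughout each. We must then sum an affine function over a cell. Divide $I_1$ into a bounded number of intervals on which the range of $b'$ is empty, or has endpoints that are constants or $b$ plus a constant. The inner sum is a polynomial of degree at most two in $b$, and the formulas for sums of powers give the outer sum.

There are $(2N)^3$ triples of slots, so evaluation takes polynomial bit time. This proves Theorem 2 and completes the proof of Theorem 1. □

## 6 Further questions

We chose the constants to make the estimates easy to check. The resulting bound is $O(N^{286}\log(R+1))$ queries per run, against $O(N^{60}\log(NR+1))$ in [16]. How far can the exponent be lowered while keeping a proof of this length?

Lattice reduction and comparisons of exponential degree enter only in Section 4. Since (2.2) concerns sums of polynomially many terms, one may ask whether a more elementary compression suffices. This bears on the question in [16] of using only predicates of polynomial degree.
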